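# If it's random, just clamp it: The limits of sparse metric repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse metric repair asks for the fewest entries of a dissimilarity matrix that must change to make it a metric. When Gilbert and Jain posed the problem, they tested it on matrices with independent random entries. Their experiments on uniform entries changed about half of the distances, and they left the optimum undetermined.

We determine the optimum asymptotically for every distribution. Let $\kappa$ be the largest probability of an interval of the form $[t,2t]$. The sparsest repair of a random $n\times n$ matrix changes $(1-\kappa)\binom n2-O(n^{3/2})$ distances in expectation, with an implied constant that does not depend on the distribution. Clamping all entries to one interval, without examining any triangle, is therefore optimal up to $O(n^{3/2})$ changes. The optimal fraction is $1/2$ for uniform entries and $3/4$ for exponential entries. In both cases the second-order term has order exactly $n^{3/2}$.

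## I. Introduction

Measured dissimilarities often violate the triangle inequality, while the algorithms that use them often need it. Brickell, et al. [1] proposed replacing such data with the nearest metric in a norm. Gilbert and Jain [2] and, independently, Fan, Raichel, and Van Buskirk [3] asked instead for the metric that differs from the data in the fewest entries. The problem is NP-hard [3]. Cohen-Addad, et al. [4] gave an $O(\log n)$-approximation, and Fan [5] recently obtained a constant factor.

These results compare an algorithm with the optimum, but they do not say how large the optimum is. Gilbert and Jain raised that question for independent uniform and exponential entries [2, Sections IV-D and V]. They observed that a constant fraction of the triangles are broken, and they reported repairs that change about $50\%$ of the uniform entries. We ask how much better any algorithm could do.

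The usual lower bounds cannot answer this question. The analyses in [4], [5] bound the optimum by a fractional packing of broken cycles. Every cycle has at least three edges, so a packing never certifies more than a third of the entries. Hitting all broken triangles is also too weak a requirement, since half of the entries suffice to hit every triangle.

The closest earlier work concerns the number of metrics. Mubayi and Terry [6] and Balogh and Wagner [7] counted metrics with bounded integer distances. Kozma, Meyerovitch, Peled, and Samotij [8] proved that the metrics of diameter at most $2$ have volume $\exp(\Theta(n^{3/2}))$, compared with volume $1$ for the cube $[1,2]^{\binom n2}$. A repair, however, chooses among $2^{\binom n2}$ sets of entries after seeing the data, and a volume estimate does not control that choice. For finitely many values, regularity and container methods [9], [10] reduce questions of this kind to extremal problems, with an error of $o(n^2)$. We know of no earlier determination of even the leading constant for the two models in [2].

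We find the leading constant for all distributions, with an error term of the best possible order. From [8] we take the idea of revealing rows one at a time while tracking an entropy, the resulting recursion, and the idea of gaining $n^{3/2}$ by widening an interval. We also use the information bound of Russo and Zou [11], chained over scales as in [12]. The new ingredients are a reduction that removes the distribution from the problem, and a stability lemma showing that near-optimal solutions have short approximate descriptions.

Section III states the problem and the main results. Section IV treats the three repair scenarios and reduces the general lower bound to a problem about two-colored graphs. Section V solves that problem.

## II. Preliminaries and Notation

A symmetric nonnegative $n\times n$ matrix $D$ with zero diagonal is *metric* if $D_{ij}\le D_{ik}+D_{jk}$ for all $i,j,k$. A triangle that violates this inequality is *broken*. We count entries as unordered pairs and put $N=\binom n2$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

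We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. Besides their chain rules, we use two standard facts:
$$
\mathbb E_{\mathsf P}\psi\le \mathrm{KL}(\mathsf P\|\mathsf Q)+\log \mathbb E_{\mathsf Q}\exp(\psi) \tag{1}
$$
for bounded $\psi$, and
$$
I(X;Y\mid Z)\le \mathbb E\,\mathrm{KL}\big(\mathsf P_{Y\mid X,Z}\,\|\,\mathsf Q_{Y\mid Z}\big) \tag{2}
$$
for any conditional distribution $\mathsf Q_{Y\mid Z}$.

## III. Random Metric Repair Problem Statement

Let $\mu$ be a probability distribution on $[0,\infty)$. The input $D'$ is symmetric with zero diagonal, and its $N$ entries are drawn independently from $\mu$. We seek a metric $D$ that differs from $D'$ in as few entries as possible. Following [2], we distinguish three cases.

**Decrease Only Metric Repair (DOMR):** We require $D\le D'$ entrywise. The optimum is $\mathrm{OPT}^-$.

**Increase Only Metric Repair (IOMR):** We require $D\ge D'$ entrywise. The optimum is $\mathrm{OPT}^+$.

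**General Metric Repair:** Any metric $D$ is allowed. The optimum is $\mathrm{OPT}$.

A matrix whose off-diagonal entries all lie in $[t,2t]$ is metric. A repair can therefore always keep, on average, a fraction
$$
\kappa=\sup_{t\ge0}\mu([t,2t])
$$
of the entries. Our main result is that it can keep little more.

**Theorem III.1.** *There is an absolute constant $C$ such that, for every $\mu$ and every $n$,*
$$
(1-\kappa)N-Cn^{3/2}\ \le\ \mathbb E\,\mathrm{OPT}\ \le\ (1-\kappa)N .
$$

Changing one input entry changes $\mathrm{OPT}$ by at most one. By McDiarmid's inequality, $\mathrm{OPT}$ is within $n^{3/2}$ of its mean except with probability $2\exp(-4n)$.

The error term cannot be reduced, even for the two distributions considered in [2].

**Theorem III.2.** *For $\mu=\mathrm{Unif}([0,1])$, both $\mathbb E\,\mathrm{OPT}$ and $\mathbb E\,\mathrm{OPT}^+$ equal $\frac12N-\Theta(n^{3/2})$. For $\mu=\mathrm{Exp}(\lambda)$, we have $\mathbb E\,\mathrm{OPT}=\frac34N-\Theta(n^{3/2})$.*

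## IV. Bounds for Metric Repair

To first order, the one-sided cases are elementary, because an end of the support of $\mu$ dictates which interval is kept. We include them for comparison. Let $a$ and $b$ be the infimum and supremum of the support.

### A. Decrease Only Metric Repair

**Lemma IV.1.** *For fixed $\mu$, $\ \mathbb E\,\mathrm{OPT}^-=(1-\mu([a,2a])+o(1))N$.*

*Proof.* Lowering every entry above $2a$ to $2a$ gives a metric. Conversely, suppose $D'_{ij}=x>2a$. Then $\mu([0,x/2))>0$, so with probability tending to one some $k$ has $D'_{ik},D'_{jk}<x/2$. This forces $D'_{ij}$ to change. Integrate over $x$. ∎

### B. Increase Only Metric Repair

**Lemma IV.2.** *For fixed $\mu$, $\ \mathbb E\,\mathrm{OPT}^+=(1-\mu([b/2,b])+o(1))N$, where the interval is empty if $b=\infty$.*

*Proof.* If $b<\infty$, raising every entry below $b/2$ to $b/2$ gives a metric. If $b=\infty$, the upper bound is trivial.

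Conversely, fix $0\le x<b/2$. The pairs with $D'_{ij}>2x$ form a random graph of constant positive density. With high probability, its independent sets have size $O(\log n)$. If $D'_{vi},D'_{vj}\le x$ are both unchanged, then $D'_{ij}\le D_{ij}\le2x$. Hence each vertex $v$ meets only $O(\log n)$ unchanged entries of value at most $x$. Let $x$ increase to $b/2$. ∎

### C. General Metric Repair

The upper bound in Theorem III.1 is achieved by the following algorithm. It does not need to know $\mu$, and it runs in time $O(n^2\log n)$.

> **Algorithm 1: Clamping**
>
> **Input:** Corrupted distance matrix $D'$. **Result:** Metric $D$.
>
> 1. Sort the entries and find $t$ such that $[t,2t]$ contains as many as possible.
> 2. Move every other entry to the nearer endpoint of $[t,2t]$.

For the lower bound, we first remove $\mu$ from the problem. Let $\Sigma=\{\text{red},\text{blue}\}\times[0,1]$, with the uniform probability measure $\nu$. An element of $\Sigma$ is a *label*, consisting of a color and a *time*. A labeled triangle is *forbidden* if it has two red edges and one blue edge, and the blue edge is strictly later than both red edges.

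**Theorem IV.3.** *Give the edges of $K_n$ independent labels $\sigma_e$ with law $\nu$. Let $\mathcal K$ be a random set of edges, depending arbitrarily on the labels, that contains no forbidden triangle. Then $\mathbb E|\mathcal K|\le N/2+Cn^{3/2}$.*

Very different sets reach $N/2$. One can keep a balanced complete bipartite graph, or keep the blue edges before some time and the red edges after it. We prove the theorem in Section V.

*Proof of Theorem III.1.* Write $D'_e=g(U_e)$, where $g$ is the nondecreasing quantile function of $\mu$ and the $U_e$ are independent and uniform on $(0,1)$. We have
$$
g(u')\le 2g(u)\quad\Longrightarrow\quad u'-\kappa\le u. \tag{3}
$$
Indeed, if $u'>u$, then $g$ maps $[u,u']$ into $[g(u),2g(u)]$, which has mass at most $\kappa$.

Let $D$ be an optimal repair. Toss an independent fair coin for each edge $e$ to label it either $(\text{red},U_e)$ or $(\text{blue},\,U_e-\kappa \bmod 1)$. These labels are independent with law $\nu$. Let $\mathcal K$ consist of

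- the red edges with $D_e\le D'_e$, and
- the blue edges with $D_e\ge D'_e$ and $U_e>\kappa$.

If $ik,jk\in\mathcal K$ are red and $ij\in\mathcal K$ is blue, then
$$
g(U_{ij})\le D_{ij}\le 2\max(D_{ik},D_{jk})\le 2g(\max(U_{ik},U_{jk})).
$$
By (3), this triangle is not forbidden. So Theorem IV.3 applies to $\mathcal K$.

Every edge satisfies one of $D_e\le D'_e$ and $D_e\ge D'_e$, and an unchanged edge satisfies both. Averaging over the coins gives
$$
2\,\mathbb E|\mathcal K|\ \ge\ N+(N-\mathbb E\,\mathrm{OPT})-\kappa N .
$$
The left side is at most $N+2Cn^{3/2}$, which gives the lower bound. ∎

The proof uses only the weaker inequality $D_{ij}\le2\max(D_{ik},D_{jk})$, and it works with any other factor in place of $2$.

**Corollary IV.3.1.** *Let $\rho\ge1$. Theorem III.1 holds for repair to the constraints $D_{ij}\le\rho\max(D_{ik},D_{jk})$, with $\kappa=\sup_t\mu([t,\rho t])$. In particular, it holds for ultrametric repair with $\kappa=\sup_t\mu(\{t\})$.*

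To gain $n^{3/2}$ entries, we widen the interval slightly and fix the few triangles that break.

*Proof of Theorem III.2.* For the uniform distribution, $\kappa=1/2$ is attained at $t=1/2$. For the exponential distribution we may rescale to $\lambda=1$. Then $\kappa=\max_t(\exp(-t)-\exp(-2t))=1/4$ is attained at $t=\log2$. The lower bounds follow from Theorem III.1 and $\mathrm{OPT}^+\ge\mathrm{OPT}$.

Let $s=\beta/\sqrt n$, where $\beta\le t/4$ is a small positive constant. Replace every entry outside $[t-s,2t]$ by $3t/2$. Each remaining broken triangle has two sides in $[t-s,t+s)$ and one in $(2t-2s,2t]$. No side of such a triangle can equal $3t/2$. So resetting one short side of each broken triangle to $3t/2$ produces a metric. In the uniform case, all of these changes are increases.

Both densities are at most $1$, and both are bounded below on $[t-s,t]$. The expected number of changes is therefore at most
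$$
(1-\kappa)N-csN+Cn^3s^3\ \le\ (1-\kappa)N-(c\beta-C\beta^3)n^{3/2}.
$$
Choose $\beta$ small enough that the last coefficient is positive. ∎

## V. Analysis of the Two-Color Problem

We will approximate $\mathcal K$ by a template, which records the labels each edge is likely to be kept with. Sections V-A and V-B show that a template with few forbidden triangles has mass at most about $1/2$, and has a short approximate description when its mass is near $1/2$. Section V-C builds such a template from a small part of $\mathcal K$. Section V-D shows that the template cannot fit the labels much better than chance.

A *template* on a vertex set is a family $f=(f_e)$ of measurable functions $f_e:\Sigma\to[0,1]$, one for each pair. For any family $g=(g_e)$ of functions, $\langle g\rangle$ denotes the average of $\int g_e\,d\nu$ over all pairs.

Let $\chi(s_1,s_2,s_3)$ be the indicator that $s_1,s_2$ are red and $s_3$ is blue and later than both. Define $\operatorname{viol}(f)$ to be the average, over ordered triples of distinct vertices $x,y,z$, of
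$$
\int f_{xy}(s_1)f_{xz}(s_2)f_{yz}(s_3)\,\chi(s_1,s_2,s_3)\,d\nu^3 .
$$
For $\delta>0$, put $\theta_\delta(f)=\delta+\operatorname{viol}(f)/\delta^2$.

### A. Templates with few forbidden triangles

Suppose the red graph at some time has a perfect matching. Replacing the endpoint $y$ of a red edge $vy$ by its partner $x$ gives a pair $vx$ that can no longer be blue. This map is injective on ordered pairs, so each red pair costs about one blue pair. Near equality, the row of a vertex is also nearly determined by the row of a neighbor. The next lemma makes both statements precise, with errors that are linear in the distance from equality.

**Lemma V.1.** *For $n\ge3$ and $\delta\ge n^{-1/2}$, there is a family $\mathcal B_\delta$ of $\{0,1\}$-valued templates on $n$ vertices, with $\log|\mathcal B_\delta|\le Cn\delta^{-1/2}$, such that every $\{0,1\}$-valued template $Z$ satisfies*
$$
c\min_{B\in\mathcal B_\delta}\langle|Z-B|\rangle\ \le\ \tfrac12-\langle Z\rangle+C\theta_\delta(Z).
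$$
*In particular, $\langle Z\rangle\le\frac12+C\theta_\delta(Z)$.*

*Proof.* For $\delta>1$, take $\mathcal B_\delta=\{0\}$. Assume $\delta\le1$ and write $\theta=\theta_\delta(Z)$.

Let $R(t)$ and $S(t)$ be the symmetric 0-1 matrices, with zero diagonal, given by the red and blue parts of $Z$ at time $t$. Put
$$
F_{xy}=1-S_{xy},\qquad r_{xy}(t)=\int_0^tR_{xy}.
$$
For a matrix $X$, let $|X|=\sum_{x,y}|X_{xy}|$. For a matrix depending on time, let $\|X\|=n^{-2}\int_0^1|X(t)|\,dt$.

*Step 1: Two greedy weightings.* We grow matrices $Q(t)$ and $P(t)$ from zero. While an entry $(x,y)$ is *open*, it grows at rate $R_{xy}(t)/(\delta n)$. Otherwise it stays fixed.

- The entry $Q_{xy}$ is open if row $x$ of $Q$ has sum less than $1$ and column $y$ has sum less than $5$. Let $W=W(t)$ be the set of vertices whose row sum has reached $1$.
- Put $w_x=\sum_yP_{xy}$. The entry $P_{xy}$ is open if $x,y\in W$ and $w_x,w_y<1$.

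The set of open entries changes at most $3n$ times, so the process is well defined. The matrix $P$ is symmetric, $0\le w_x\le1$, and $w_x=0$ outside $W$.

Define a symmetric 0-1 matrix $A(t)$ by setting $A_{xy}=1$ exactly when $r_{xy}\ge\delta$ and none of $Q_{xy},Q_{yx},P_{xy}$ is open. If $R_{xy}=1$ and $A_{xy}=0$, then either $r_{xy}<\delta$ or one of these three entries is growing. Since $|P|,|Q|\le n$, it follows that
$$
\|(R-A)_+\|\le4\delta. \tag{4}
$$

Put $\varepsilon(t)=(\delta n)^{-1}\sum_{x,y,z}r_{xy}A_{xz}S_{yz}$. Entrywise, $P,Q,Q^{\mathsf T}\le r/(\delta n)$ and $A\le r/\delta$. Hence
$$
\sum_{x,y,z}X_{xy}A_{xz}S_{yz}\le\varepsilon\quad\text{for }X\in\{P,Q,Q^{\mathsf T}\},
\qquad \frac1{n^2}\int_0^1\varepsilon\le\frac{8\operatorname{viol}(Z)}{\delta^2}. \tag{5}
$$

*Step 2: An inequality at each time.* Fix $t$ and define
$$
u_v=\sum_xw_x(F_{vx}-A_{vx}),\qquad H_v=\sum_{x,y}P_{xy}|F_{vx}-A_{vy}|,\qquad H=\sum_vH_v,
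$$
$$
G=\sum_{x,y}(1-w_x)(1-w_y)F_{xy},\qquad Y=\sum_{v\notin W}\sum_xA_{vx}.
$$
For $i,j\in\{0,1\}$ we have $|i-j|=i-j+2j(1-i)$. Together with the symmetry of $P$, this gives
$$
H_v=u_v+2\sum_{x,y}P_{xy}A_{vy}S_{vx}.
$$
Thus $u_v\le H_v$, and (5) gives $\sum_v(2-w_v)u_v\ge H-4\varepsilon$.

If $A_{xy}=1$ and $x,y\in W$, then $w_x=1$ or $w_y=1$. Since $F-A$ is symmetric,
$$
\begin{aligned}
|F|-|A|&=\sum_v(2-w_v)u_v+\sum_{x,y}(1-w_x)(1-w_y)(F_{xy}-A_{xy})\\
&\ge H-4\varepsilon+G-2Y .
\end{aligned}
$$

Next we bound $Y$. If $v\notin W$ and $A_{vx}=1$, then column $x$ of $Q$ has sum $5$. The rows of $Q$ have sum at most $1$, so by (5),
$$
5Y=\sum_{v\notin W}\sum_{z,x}Q_{zx}A_{xv}(F_{zv}+S_{zv})\le\sum_{v\notin W}\sum_zF_{vz}+\varepsilon .
$$
For $v\notin W$ we have $w_v=0$, and therefore
$$
\sum_zF_{vz}\le u_v+\sum_zA_{vz}+\sum_z(1-w_v)(1-w_z)F_{vz}.
$$
It follows that $5Y\le H+Y+G+\varepsilon$. We conclude that
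$$
4Y\le H+G+\varepsilon,\qquad |F|-|A|\ge\tfrac12(H+G)-5\varepsilon. \tag{6}
$$

Now integrate over time. We have $\|R\|+\|S\|=2(1-1/n)\langle Z\rangle$. Also $\|R\|-\|A\|\le8\delta-\|R-A\|$ by (4). So (5) and (6) give
$$
\|R-A\|+\frac1{2n^2}\int_0^1(H+G)\,dt\ \le\ 1-2\langle Z\rangle+40\,\theta. \tag{7}
$$

*Step 3: Choosing representatives.* Once $v$ enters $W$, row $v$ of $Q$ is a fixed probability vector. Call $x$ *heavy* when $w_x\ge1/2$. Let $\pi_x$ be twice row $x$ of $P$ at the moment $x$ becomes heavy. This is also a probability vector, and $\pi_x(y)\le2P_{xy}$ from then on. All of these vectors have entries at most $2/(\delta n)$.

We draw from them by correlated sampling, as in [13]. A *list* is an infinite sequence of independent pairs $(z_j,\omega_j)$, each uniform on the product of the vertex set and $[0,1]$. To draw from a vector $\pi$, take the first $z_j$ with $\omega_j\le\delta n\pi(z_j)/2$. Each trial succeeds with probability $\delta/2$, and the result has law $\pi$.

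Take three independent lists. For each $v$ that ever enters $W$, use the first list to draw $p(v)$ from row $v$ of $Q$. For each $x$ that ever becomes heavy, use the second and third lists to draw $q(x)$ and $q'(x)$ from $\pi_x$. A draw is *late* if it takes more than $L=\lceil(2/\delta)\log(2/\delta)\rceil$ trials. This happens with probability at most $\delta/2$.

At each time, define
$$
\begin{aligned}
\widehat A_{vx}&=\mathbf 1[v\in W,\ x\text{ heavy}]\;A_{p(v)q(x)},&\widetilde A&=\max(\widehat A,\widehat A^{\mathsf T}),\\
\widehat F_{vx}&=\mathbf 1[x\text{ heavy}]\;\widetilde A_{v\,q'(x)},&\widetilde F&=\max(\widehat F,\widehat F^{\mathsf T}).
\end{aligned}
$$
Here $\widehat A_{vx}$ is set to zero if $p(v)$ or $q(x)$ is late, and $\widehat F_{vx}$ is set to zero if $q'(x)$ is late.

*Step 4: The approximation error.* Compare both $A_{vx}$ and $A_{p(v)q(x)}$ with $F_{p(v)x}$. This gives
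$$
\sum_{v\in W,\ x\text{ heavy}}\mathbb E|A_{vx}-A_{p(v)q(x)}|\ \le\ 2\sum_{v,z}Q_{vz}\Big(\sum_xw_x|F_{zx}-A_{vx}|+H_z\Big). \tag{8}
$$
The identity for $|i-j|$ in Step 2 yields
$$
\sum_xw_x\big(|F_{zx}-A_{vx}|+|F_{vx}-A_{zx}|\big)=u_z+u_v+2\sum_xw_x(A_{vx}S_{zx}+A_{zx}S_{vx}).
$$
Use $u_v\le H_v$, the bounds on the row and column sums of $Q$, and (5). The right side of (8) is then at most $22H+8\varepsilon$.

Suppose neither $(v,x)$ nor $(x,v)$ appears on the left side of (8). Then $\widetilde A_{vx}=0$, and $A_{vx}=1$ is possible only if $v$ or $x$ lies outside $W$. Allowing for late draws, we obtain
$$
\mathbb E|A-\widetilde A|\le2Y+2(22H+8\varepsilon)+2\delta n^2 .
$$
Similarly, pairs with no heavy endpoint contribute at most $4G$ to $|F-\widetilde F|$. For heavy $x$, compare $F_{vx}$ and $\widetilde A_{vq'(x)}$ with $A_{vq'(x)}$. Since $q'$ is independent of $\widetilde A$,
$$
\mathbb E|F-\widetilde F|\le4G+4H+4\,\mathbb E|A-\widetilde A|+\delta n^2 .
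$$
Integrate these two bounds, and apply (5), (6), and (7). For some choice of the lists,
$$
c\big(\|R-\widetilde A\|+\|F-\widetilde F\|\big)\le\tfrac12-\langle Z\rangle+C\theta .
$$
So the template with red part $\widetilde A$ and blue part $1-\widetilde F$ is as close to $Z$ as required.

*Step 5: Counting.* This template is determined by the following data:

- the first $L$ vertices of each list;
- for each vertex, the positions of its draws that are not late, and the times (if any) at which it enters $W$ and becomes heavy;
- the functions $A_{zz'}(t)$, with $z$ and $z'$ among the first $L$ vertices of the first and second lists.

Each function $A_{zz'}$ has at most seven jumps. It can change only when $r_{zz'}$ reaches $\delta$, or when one of the three sums at $z$ or at $z'$ reaches its cap.

Round all recorded times up to multiples of $\delta$. Each entry of $\widetilde A$ and $\widetilde F$ depends on a bounded number of these times, so rounding adds an error of $O(\delta)$. Let $\mathcal B_\delta$ consist of all templates described by such rounded data. Since $\delta^{-2}\le n$,
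$$
\log|\mathcal B_\delta|\le C\big(L\log n+(n+L^2)\log(2/\delta)\big)\le Cn\log^3(2/\delta)\le Cn\delta^{-1/2}.\qquad∎
$$

### B. Fractional templates

The templates we construct take fractional values. We measure their size with the function $\varphi(x)=x+x\log(1/x)$. On $[0,1]$ it satisfies $\varphi'(x)=\log(1/x)$ and
$$
x\le\varphi(x)\le1-\tfrac12(1-x)^2.
$$

**Lemma V.2.** *For $n\ge3$, $\delta\ge n^{-1/2}$, and every template $f$ on $n$ vertices,*
$$
c\min_{B\in\mathcal B_\delta}\langle(f-B)^2\rangle\ \le\ \tfrac12-\langle\varphi(f)\rangle+C\theta_\delta(f).
$$

*Proof.* Write $\theta=\theta_\delta(f)$, and fix $x_0\in(0,1)$ with $\varphi(x_0)=1/8$. Put $Z=\mathbf 1[f\ge x_0]$ and $s=\frac12-\langle Z\rangle$.

For $0<x<x_0$, enlarge $Z$ by adding the labels of one color at which $x\le f<x_0$. For either color, the result has violation at most $\operatorname{viol}(f)/(x_0x^2)$. Apply the last assertion of Lemma V.1 to both enlargements, with parameter $\delta x^{-2/3}$. Adding the two bounds gives
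$$
\langle\mathbf 1[x\le f<x_0]\rangle\le2s+C\theta x^{-2/3}.
$$
Multiply by $\varphi'(x)$ and integrate over $(0,x_0)$ to obtain
$$
T:=\langle\varphi(f)(1-Z)\rangle\le s/4+C\theta .
$$
With $T'=\langle(1-\varphi(f))Z\rangle$, it follows that
$$
\tfrac12-\langle\varphi(f)\rangle=s+T'-T\ \ge\ s/2+T+T'-C\theta .
$$

The bounds on $\varphi$ give $\langle(f-Z)^2\rangle\le T+2T'$. Since $\operatorname{viol}(Z)\le x_0^{-3}\operatorname{viol}(f)$, Lemma V.1 gives a template $B\in\mathcal B_\delta$ with $c\langle|Z-B|\rangle\le s+C\theta$. Finally, $(f-B)^2\le2(f-Z)^2+2|Z-B|$. ∎

### C. Learning a template

We return to the setting of Theorem IV.3. After applying a uniformly random permutation of the vertices, we may assume that the joint law of $(\sigma,\mathcal K)$ is invariant under such permutations. Put $k_e=\mathbf 1[e\in\mathcal K]$ and $\alpha=\mathbb Ek_e$. Our goal is $\alpha\le\frac12+Cn^{-1/2}$.

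Let $M=\lfloor\gamma n\rfloor$, where $\gamma\le1/10$ is a small absolute constant fixed at the end. Until then, no constant depends on $\gamma$. We may assume $M\ge1$, since the theorem is trivial for bounded $n$. Let $V'=\{2M+1,\dots,n\}$. It has $n'\ge\max(8M,\,4n/5)$ vertices and $N'=\binom{n'}2$ pairs. From now on, $\langle\cdot\rangle$, $\operatorname{viol}$, and $\mathcal B_\delta$ refer to $V'$.

We reveal $\mathcal K$ through noise. Given $(\sigma,\mathcal K)$, let the $\xi_e$ be independent Poisson variables with means $k_e$. For a vertex set $X$, let $\mathcal F_X$ be the collection of pairs $(\sigma_e,\xi_e)$ over the edges $e$ that meet $X$. Write $\mathcal F_m$ when $X=[m]=\{1,\dots,m\}$.

For an edge $e$ disjoint from $[m]$, let $p^m_e$ be the density of the measure $\mathbb P(\sigma_e\in\cdot\,,\ k_e=1\mid\mathcal F_m)$ with respect to $\nu$. The density exists because $\sigma_e$ is independent of the revealed labels and the revealed $\xi$'s take countably many values. Define
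$$
f^m_e=\min(1,p^m_e),\qquad \Phi_m=\mathbb E\int\varphi(f^m_e)\,d\nu,\qquad \eta_m=\Phi_m-\Phi_{m+1}.
$$
By symmetry, $\Phi_m$ does not depend on $e$.

**Lemma V.3.** *For $0\le m\le m'\le2M$:*

1. $\mathbb E\langle(f^m-f^{m'})^2\rangle\le2(\Phi_m-\Phi_{m'})$. *In particular, $\Phi_m$ is nonincreasing.*
2. $\mathbb E\operatorname{viol}(f^m)\le42\,\eta_m$ *if $m<2M$.*
3. $\Phi_m\le\frac12+C(m+1)^{-1/2}$.

*Proof.* For a function $f:\Sigma\to[0,1]$ determined by $\mathcal F_m$, define its loss at $e$ by
$$
\ell(f)=\mathbb E\Big[\int f\,d\nu+k_e\log\frac1{f(\sigma_e)}\Big]=\mathbb E\int\Big(f+p_e^m\log\frac1f\Big)d\nu,
$$
where $0\log(1/0)=0$. For $x\in[0,1]$, $p\ge0$, and $\bar p=\min(1,p)$, we have
$$
x+p\log(1/x)\ge\varphi(\bar p)+\tfrac12(x-\bar p)^2, \tag{9}
$$
with equality at $x=\bar p$. For $p\le1$, this is Taylor's theorem for $p\mapsto x-p+p\log(p/x)$ at $p=x$. For $p>1$, it follows from the case $p=1$.

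So the minimum loss given $\mathcal F_m$ is $\Phi_m$, and $f^m_e$ attains it. Part 1 follows by applying (9) with $x=f^m_e$ and $p=p^{m'}_e$.

For part 2, take a vertex $v$ outside $[m]\cup e$ and a function $g:\Sigma\to[0,1]$ determined by $\mathcal F_{[m]\cup\{v\}}$. By symmetry, $\ell(f^m_e(1-g/2))\ge\Phi_{m+1}$. Since $-\log(1-g/2)\le g$, this gives
$$
\mathbb E\int gf^m_e\,d\nu\le2\,\mathbb E[k_eg(\sigma_e)]+2\eta_m .
$$
Let $\zeta_e=\mathbf 1[\xi_e>0]$. Given $\sigma$, $\mathcal K$, and the other $\xi$'s, the mean of $\zeta_e$ is at least $k_e/2$. Hence
$$
\mathbb E\int gf^m_e\,d\nu\le4\,\mathbb E[\zeta_eg(\sigma_e)]+2\eta_m. \tag{10}
$$

Now take a triangle in $V'$ with edges $e_1,e_2,e_3$, and abbreviate $f^m_{e_i},\sigma_{e_i},\zeta_{e_i}$ to $f_i,\sigma_i,\zeta_i$. Apply (10) to the three edges in turn, each time with $v$ the opposite vertex, using
$$
\begin{aligned}
g_1(s)&=\int f_2(s_2)f_3(s_3)\chi(s,s_2,s_3)\,d\nu^2,\\
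g_2(s)&=\zeta_1\int f_3(s_3)\chi(\sigma_1,s,s_3)\,d\nu,\\
g_3(s)&=\zeta_1\zeta_2\,\chi(\sigma_1,\sigma_2,s).
\end{aligned}
$$
The three inequalities combine to give
$$
\mathbb E\int f_1f_2f_3\,\chi\,d\nu^3\le64\,\mathbb E[\zeta_1\zeta_2\zeta_3\,\chi(\sigma_1,\sigma_2,\sigma_3)]+42\,\eta_m .
$$
The expectation on the right vanishes because $\mathcal K$ has no forbidden triangle.

For part 3, put $d_m=\Phi_m-\frac12$. By Lemma V.2 and part 2, there is a constant $C_0\ge1$ such that
$$
d_{m+1}\le d_m\le C_0\delta+C_0(d_m-d_{m+1})/\delta^2
$$
whenever $m<2M$ and $\delta^2\ge1/n'$. Taking $\delta^2=C_0/(m+1)$ gives
$$
(m+2)d_{m+1}\le(m+1)d_m+C_0^{3/2}(m+1)^{-1/2}.
$$
Summing yields $(m+1)d_m\le\frac12+2C_0^{3/2}\sqrt m$. ∎

### D. Fitting the labels

The template $f^m$ depends on the labels inside $V'$ through $\mathcal K$, so it may fit them better than chance. Let $\sigma'$ denote those labels. For a family $g=(g_e)$ indexed by the pairs of $V'$, put
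$$
\operatorname{dev}(g)=\frac1{N'}\sum_eg_e(\sigma_e)-\langle g\rangle .
$$
The following lemma is a variance-sensitive form of the bound in [11].

**Lemma V.4.** *Let $g$ take values in $[-1,1]$ and be determined by a random variable $X$. For $0<\tau\le1$,*
$$
|\mathbb E\operatorname{dev}(g)|\le\tau\,\mathbb E\langle g^2\rangle+\frac{I(X;\sigma')}{\tau N'} .
$$

*Proof.* Put $\psi=N'(\tau\operatorname{dev}(g)-\tau^2\langle g^2\rangle)$. For $|x|\le1$ we have $\exp(x)\le1+x+x^2$. So $\exp(\psi)$ has mean at most $1$ under the product of the laws of $X$ and $\sigma'$. By (1), $\mathbb E\psi\le I(X;\sigma')$. The same argument applies to $-g$. ∎

Next we bound the information that has been revealed. Put
$$
y_m=\mathbb E\operatorname{dev}(f^m),\qquad h_m=\Phi_m+y_m-\alpha,\qquad \iota=I(\mathcal F_{2M};\sigma')/N'.
$$

**Lemma V.5.** *We have $0\le h_m\le2$ for $m\le2M$, and $\iota\le\frac Cn\sum_{m<2M}h_m$.*

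*Proof.* For $k\in\{0,1\}$,
$$
\mathrm{KL}(\mathrm{Poi}(k)\|\mathrm{Poi}(x))=x-k+k\log(1/x).
$$
Take $k=k_e$ and $x=f^m_e(\sigma_e)$. Since $\ell(f_e^m)=\Phi_m$, the expectation of this divergence is exactly $h_m$. Thus $h_m\ge0$. The bound $h_m\le2$ holds because $\Phi_m,y_m\le1$.

Write $\mathcal F_{2M}=(\sigma^\circ,\xi^\circ)$. The labels $\sigma^\circ$ are independent of $\sigma'$, so
$$
I(\mathcal F_{2M};\sigma')=I(\sigma';\xi^\circ\mid\sigma^\circ)\le I((\sigma,\mathcal K);\xi^\circ\mid\sigma^\circ).
$$
Apply (2) with the following reference law for $\xi^\circ$ given $\sigma^\circ$. Process the edges in order of their smaller endpoint. If that endpoint is $m+1$, draw $\xi_e$ from $\mathrm{Poi}(f^m_e(\sigma_e))$, where $f_e^m$ is computed from $\sigma^\circ$ and the earlier draws. By the chain rule, each such edge contributes $h_m$. There are at most $n$ edges for each $m$, and $N'\ge cn^2$. ∎

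*Proof of Theorem IV.3.* We may assume $\alpha\ge1/2$. Put
$$
y=\max(y_{2M},0)+M^{-1/2}\le2 .
$$
Since $h_{2M}\ge0$,
$$
\tfrac12\le\alpha\le\Phi_{2M}+y. \tag{11}
$$
By part 3 of Lemma V.3, it suffices to show that $y=O(n^{-1/2})$.

*Step 1: Little information is revealed.* By (11) and Lemma V.3, for $m\le2M$,
$$
\Phi_m-\Phi_{2M}\le C(m+1)^{-1/2}+y. \tag{12}
$$
Apply Lemma V.4 to $f^m-f^{2M}$, with $X=\mathcal F_{2M}$. Part 1 of Lemma V.3 gives
$$
|y_m-y_{2M}|\le2\tau(\Phi_m-\Phi_{2M})+\iota/\tau. \tag{13}
$$
With $\tau=1$, these bounds give $h_m\le C(m+1)^{-1/2}+3y+\iota$. Since $\sqrt M\le My$, Lemma V.5 yields $\iota\le C\gamma(y+\iota)$. The quantity $\iota$ is finite, so for small $\gamma$,
$$
\iota\le C\gamma y. \tag{14}
$$

*Step 2: One template has simple approximations at all scales.* By (12), some $m$ with $M\le m<2M$ satisfies
$$
\eta_m\le(\Phi_M-\Phi_{2M})/M\le Cy/M\le Cy^3 .
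$$
Fix this $m$. Let $\delta_j=2^{-j}$ for $0\le j\le J$, where $J$ is the largest integer with $2^{-J}\ge y/2$. Then $1/\sqrt{n'}\le\delta_J<y$.

Let $B_j\in\mathcal B_{\delta_j}$ minimize $\langle(f^m-B_j)^2\rangle$. By (11), $\frac12-\Phi_m\le y$. So Lemma V.2 and part 2 of Lemma V.3 give
$$
\mathbb E\langle(f^m-B_j)^2\rangle\le C\big(y+\delta_j+y^3/\delta_j^2\big)\le C\delta_j. \tag{15}
$$

*Step 3: Chaining.* Put $B_{-1}=0$ and write
$$
f^{2M}=\sum_{j=0}^J(B_j-B_{j-1})+(f^m-B_J)+(f^{2M}-f^m).
$$
By (15), $\mathbb E\langle(B_j-B_{j-1})^2\rangle\le C\delta_j$. By Lemma V.1, the pair $(B_{j-1},B_j)$ has entropy at most $Cn\delta_j^{-1/2}$, which bounds its mutual information with $\sigma'$. Lemma V.4 with $\tau=n^{-1/2}\delta_j^{-3/4}\le1$ therefore gives
$$
|\mathbb E\operatorname{dev}(B_j-B_{j-1})|\le Cn^{-1/2}\delta_j^{1/4}.
$$
These terms sum to at most $Cn^{-1/2}$.

The last two terms of the decomposition are determined by $\mathcal F_{2M}$. Each has expected mean square at most $Cy$, by (15), (12), and part 1 of Lemma V.3. By (14) and Lemma V.4 with $\tau=\sqrt\gamma$, each contributes at most $C\sqrt\gamma\,y$ to $y_{2M}$. Altogether,
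$$
y\le M^{-1/2}+Cn^{-1/2}+C\sqrt\gamma\,y .
$$
Fix $\gamma$ small enough that (14) holds and $C\sqrt\gamma\le1/2$. Then $y=O(n^{-1/2})$, as required. ∎

## VI. Conclusions

The figure of about $50\%$ reported by Gilbert and Jain for uniform data is the asymptotic optimum, and exponential data require $75\%$. For any distribution of independent entries, an algorithm with unlimited running time saves only $O(n^{3/2})$ changes over clamping in expectation. The exponential case also separates the three repair scenarios. Either one-sided repair must change almost every entry, while general repair keeps a quarter of them.

We have not tried to optimize the constant in Theorem III.1. We also do not know whether $(\frac12N-\mathbb E\,\mathrm{OPT})/n^{3/2}$ converges for uniform entries, or whether a polynomial-time algorithm can match the optimum to within $o(n^{3/2})$. Another natural question is what replaces $\kappa$ when random entries overwrite only part of an underlying metric.
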